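# Regret Exponents in Bandit Problems under Markov Censorship

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems in which a finite Markov decision process, driven by the agent's own actions, decides which feedback is observed. No ergodicity is assumed, so an action may permanently change what can be learned later. For rewards and signals that are linear in an unknown parameter, we classify the minimax regret completely. It is either bounded or within one logarithmic factor of $T^\alpha$, where $\alpha$ is one of $1,\frac23,\frac47,\frac8{15},\dots$ or their limit $\frac12$. The exponent is computable, and each value occurs with two arms. This extends the classification of finite linear partial monitoring games to all finite controlled Markov systems. The proof rests on a formula that gives the minimax regret, up to logarithms, for arbitrary model classes with unknown transition probabilities. We also show that observing the state is essential. If it is hidden, every real number in $(\frac12,1)$ is a regret exponent and learnability is undecidable.

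## 1 Introduction

Whether a platform hears back about a recommendation often depends on its earlier recommendations. Patients stop answering alerts, users lose trust, and sensors wear out. Some of these changes can be repaired and others cannot. The agent must then decide how much to learn from one source of feedback before giving it up for another.

Guinet, Amin and Jaillet [9] asked how censorship changes the statistical complexity of bandit problems. In their model, action $a$ is observed with probability $p_a$, independently across rounds. The $\sqrt T$ rate survives, and the number of arms is replaced by the effective dimension $\sum_a1/p_a$. They left open the case of censorship governed by a Markov decision process (MDP).

In that case the rate itself can change. The possible mechanisms combine random transitions, costly observations and irreversible choices in arbitrary ways. We show that they nevertheless produce only one sequence of rates.

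### 1.1 Related Work

Besides [9] and the packet-loss model of [12], the closest work is the classification of partial monitoring. Finite stateless games have regret exponent $0$, $\frac12$, $\frac23$ or $1$ [2], and so do finite linear games [11, Thm. 9]. With infinitely many outcomes, any exponent in $[\frac12,1]$ can occur [13]. Adversarial feedback graphs with switching costs are classified in [4]. Monitored MDPs [15] model state-dependent access to rewards, and that work proves convergence under ergodicity assumptions. Regret theory for MDPs mostly assumes observed rewards and communicating dynamics [3, 10].

The exponents $1/(2-2^{-k})$ are not new. They appear in batched bandits [7, 16], bandits with switching constraints [18] and streaming bandits [1]. Our contribution is that, together with $0$ and $\frac12$, they are the only exponents of any finite linear system.

Several tools are borrowed. End components come from probabilistic verification [5]. Condition (T1) below compares regret with information, in the spirit of the decision-estimation coefficient [6]. Changing measure along successive stopping times is used in the lower bounds of [7, 18]. Our hidden-state example adapts an automaton of Gimbert and Oualhadj [8].

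### 1.2 Summary of Results

In Sec. 3, we introduce *traps*, which are finite trees of nested hypothesis sets. For every model class, the value of the best trap equals the minimax regret up to a factor of order $\log^2T$ and an additive constant (Thm. 3.2).

In Sec. 4, we evaluate this quantity for linear models and obtain our main result, the classification (Thm. 4.1). Exponents strictly between $\frac12$ and $\frac23$ require irreversibility (Prop. 4.5). For multi-armed bandits with reversible censorship, we identify the quantity that replaces $\sum_a1/p_a$ (Prop. 4.6).

In Sec. 5, we show that no such classification exists when the state is hidden (Thm. 5.1). All proofs are in the appendices.

## 2 Problem Setup and Background

**Bandit Model:** There is a finite state set $\mathcal S$, an initial state $s_1$, and a finite set $\mathcal E$ of state-action *pairs*. Pair $e$ is available at state $s(e)$ and has a nonempty successor set $\operatorname{succ}(e)\subset\mathcal S$. Every state has at least one pair.

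The unknown parameter $\theta$ lies in a compact set $\Theta$ in Euclidean space. It determines, continuously:

- a transition law $P_\theta(\cdot\mid e)$ on $\operatorname{succ}(e)$, giving each successor probability at least $p>0$;
- a mean reward $r_\theta(e)\in[0,1]$;
- a mean signal $m_\theta(e,s')\in[0,1]^q$ for each $s'\in\operatorname{succ}(e)$.

Everything except the value of $\theta$ is known, including the horizon $T$.

**Information Structure:** In round $t$, the agent plays a pair $e_t$ available at $s_t$. It observes $s_{t+1}\sim P_\theta(\cdot\mid e_t)$ and $m_\theta(e_t,s_{t+1})+\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Rewards are seen only through these signals.

A *censored* transition has $m_\theta\equiv0$, so its signal carries no information. The multi-armed model of [9] is the case where the state records whether the last round was censored. Finitely many contexts can also be stored in the state.

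**Performance Criterion:** Let $V_\theta(T)$ be the largest expected total reward achievable when $\theta$ is known. We set
$$\operatorname{Reg}(T,\pi,\theta)=V_\theta(T)-\mathbb E^\pi_\theta\sum_{t=1}^Tr_\theta(e_t),\qquad R^\star(T)=\inf_\pi\sup_{\theta\in\Theta}\operatorname{Reg}(T,\pi,\theta).$$
If the state affects only the censorship, this is the usual pseudo-regret against the best arm.

**End Components:** The graph of a set $D\subset\mathcal E$ has the arcs $s(e)\to s'$ for $e\in D$ and $s'\in\operatorname{succ}(e)$. A nonempty $D$ is an *end component* if its states $S(D)=\{s(e):e\in D\}$ contain all its successors and its graph is strongly connected. To *run* $D$ is to play uniformly among its pairs at the current state. We write $\bar r_\theta(D)$ for the resulting long-run average reward.

Two end components that share a state have an end component as their union. Hence the maximal ones have disjoint state sets. These sets, together with the remaining states as singletons, are the *blocks*. A pair is *internal* if it lies in an end component, and is an *exit* otherwise. Every block has an end component or an exit.

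### 2.1 Notations

Let $E=|\mathcal E|$, let $b$ be the number of blocks, and write $Pf(e)=\sum_{s'}P(s'\mid e)f(s')$. Let $g_\theta(s)$ be the optimal long-run average reward from $s$. It is constant on each block (App. A). The cost of an end component $D$ in block $B$, and the cost of an exit $e$, are
$$\Delta_\theta(D)=g_\theta(B)-\bar r_\theta(D),\qquad \Gamma_\theta(e)=g_\theta(s(e))-P_\theta g_\theta(e).$$
Both lie in $[0,1]$. For nonempty $H\subset\Theta$, let $\Delta_H$ and $\Gamma_H$ be their suprema over $H$. The observable diameter of $H$ at $e$ is
$$\delta_H(e)=\sup_{\theta,\theta'\in H}\ \max_{s'\in\operatorname{succ}(e)}\max\Big\{|P_\theta(s'|e)-P_{\theta'}(s'|e)|,\ \|m_\theta(e,s')-m_{\theta'}(e,s')\|_\infty\Big\},$$
and $\delta_H(D)=\max_{e\in D}\delta_H(e)$.

The positive constants $c,C$ may change from line to line. In Sec. 3 and Apps. A–B they depend only on $(E,p,q)$. Elsewhere they may depend on the whole problem, but never on $T$. The symbol $\asymp$ denotes equality up to such constants.

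## 3 General Model Classes

### 3.1 Traps and Regret Bounds

**Definition 3.1.** Let $R\ge0$ and $T>0$ be real. An *$(R,T)$-trap* is a finite rooted tree in which each vertex $v$ carries a block $B_v$ and a nonempty set $H_v\subset\Theta$. The set of a child is contained in that of its parent, and no block occurs twice on a branch. At every vertex $v$:

- **(T1)** Every end component $D$ in $B_v$ satisfies $\Delta_{H_v}(D)\ge R\,\big(\delta_{H_v}(D)^2+1/T\big)$.
- **(T2)** Every exit $e$ of $B_v$ is either declared *priced*, which requires $\Gamma_{H_v}(e)\ge R/T$, or has its own child, whose block meets $\operatorname{succ}(e)$. There are no other children.

Let $\rho(T)$ be the supremum of the $R$ for which some $(R,T)$-trap has $s_1$ in its root block.

Condition (T1) says that running $D$ long enough to learn about $H_v$, or to reach the horizon, may cost $R$. Condition (T2) says that leaving may either cost $R$ or lead to another such position.

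The function $\rho$ is nondecreasing. Every leaf has an end component or a priced exit, so every trap has $R\le T$.

**Theorem 3.2.** For every model class and every $T\ge3$, with $L=\log^2T$,
$$c\,\rho(T)-C\ \le\ R^\star(T)\ \le\ C\,L\,\big(1+\rho(T/L)\big).$$

### 3.2 Regret Decomposition and Trap Avoidance

Both bounds start by writing the regret as a sum of nonnegative terms.

**Lemma 3.3.** For every $\theta$, we have $|V_\theta(T)-Tg_\theta(s_1)|\le C$. Moreover, the internal pairs have costs $\beta_\theta(e)\in[0,C]$ such that
$$c\max_{e\in D}\beta_\theta(e)\le\Delta_\theta(D)\le\max_{e\in D}\beta_\theta(e)$$
for every end component $D$, and every policy satisfies
$$\Big|\operatorname{Reg}(T,\pi,\theta)-\mathbb E^\pi_\theta\sum_{t=1}^T\ell_t\Big|\le C,\qquad \ell_t=\begin{cases}\beta_\theta(e_t)&\text{if $e_t$ is internal},\\ (T-t)\,\Gamma_\theta(e_t)&\text{if $e_t$ is an exit}.\end{cases}$$

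For the lower bound, we follow an arbitrary policy down a trap and stop each phase before it can distinguish the hypotheses of that phase.

For the upper bound, the agent keeps a shrinking confidence set $K$, defined in App. B.3. Put $R=1+\rho(T/L)$. Call $(B,K)$ *safe* if no $(R,T/L)$-trap has root block $B$ and root set contained in $K$. Let $N(D)$ be the least number of times that any transition $(e,s')$ of $D$ has been seen. To *travel* within a block is to run its maximal end component until the target is reached.

> **Algorithm 1: Trap avoidance.** While $K\neq\emptyset$, perform the following episode in the current block $B$.
>
> 1. If some end component $D$ in $B$ has $\Delta_K(D)<R(\delta_K(D)^2+L/T)$, set $n=N(D)$. Travel to $S(D)$ and run $D$ until $N(D)\ge2n+1$.
> 2. Otherwise, choose an exit $e$ of $B$ such that $\Gamma_K(e)<RL/T$ and $(B',K)$ is safe for every block $B'$ meeting $\operatorname{succ}(e)$. Travel to $s(e)$ and play $e$.
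>
> If $K$ is empty at the start of an episode, play arbitrarily from then on.

**Lemma 3.4.** Every episode starts from a safe $(B,K)$, and the exit required in step 2 exists.

## 4 Linear Models

### 4.1 Classification of Regret Exponents

A problem is *linear* if $\Theta$ is a polytope, $r_\theta$ and $m_\theta$ are affine in $\theta$, and $P$ does not depend on $\theta$. Define
$$\alpha_k=\frac1{2-2^{-k}}\quad(k=0,1,2,\dots),\qquad\alpha_\infty=\frac12 .$$

**Theorem 4.1.** In every linear problem, either $R^\star(T)$ is bounded, or there is $k\in\{0,1,2,\dots,\infty\}$ such that, for all large $T$,
$$c\,T^{\alpha_k}\le R^\star(T)\le C\,T^{\alpha_k}\log T .$$
For rational data, a finite algorithm decides which case holds and computes $k$.

We call $k$ the *depth* of the problem. The theorem shows, for example, that no finite linear system has regret $T^{3/4}$ or $T^{3/5}$.

The uncensored two-armed bandit has depth $\infty$. The other depths arise from a user who stops responding after too many changes of recommendation. This is a censored version of the switching constraint of [18].

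**Proposition 4.2.** Take arms $0,1$ with means in $[0,1]$ and states $0,\dots,k+1$, starting at $0$. In state $i\le k$, arm $i\bmod2$ is observed and keeps the state, while the other arm is censored and leads to $i+1$. State $k+1$ is absorbing and censors both arms. This problem has depth $k$.

When the state affects only the censorship, the transition probabilities need not be known.

**Corollary 4.3.** Consider a linear problem in which all states offer the same arms and rewards depend only on the arm. Its depth depends on $P$ only through the successor sets. The bounds of Thm. 4.1 remain true when $P$ is an unknown member of any compact family satisfying the assumptions of Sec. 2.

**Remark 1.** A bandit with a fixed switching budget and arbitrary nonnegative switching costs is a linear problem. Its state is the last arm and the cost spent so far. Simchi-Levi and Xu [18] obtain matching exponents for unit and departure costs, and nearly matching ones for symmetric costs. For a fixed number of Gaussian arms, Thm. 4.1 computes the exact exponent for every cost matrix.

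### 4.2 Origin of the Exponents

Suppose the agent can afford regret $R\ge1$. It can run a component known to cost at most $\epsilon$ for $R/\epsilon$ rounds, and so measure its signals to accuracy $\sqrt{\epsilon/R}$. Iterating from $\epsilon_0=1$ gives
$$\epsilon_j=R^{-(1-2^{-j})},\qquad\epsilon_{j+1}^2=\epsilon_j/R,\qquad\epsilon_\infty=1/R.\tag{1}$$
The equation $T\epsilon_k=R$ is solved by $R=T^{\alpha_k}$.

It remains to show that intermediate scales never help. A trap needs only one hypothesis per constraint, so $\rho$ is a maximum of finitely many functions of the following form.

**Lemma 4.4.** Let $(u_i,f_i)_{i\in I}$ be a finite nonempty family of nonnegative affine functions on a polytope $X$. For $T\ge1$, put
$$\varphi(T)=\max_{x\in X}\min_{i\in I}\frac{u_i(x)}{f_i(x)^2+1/T}.$$
Then $\varphi$ is bounded, or $\varphi(T)\asymp T^{\alpha_k}$ for some $k\in\{0,1,\dots,\infty\}$. The case and the value of $k$ are computable from the sets of vertices at which the $u_i$ and $f_i$ vanish.

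### 4.3 Effective Dimension under Reversible Censorship

If all states communicate, only the four classical rates remain. The proof follows the neighbouring-cell argument of [2, 11].

**Proposition 4.5.** A linear problem with a single block has bounded regret or depth $0$, $1$ or $\infty$.

Now consider a single block in which every state offers the same $d\ge2$ arms, with means $\theta\in[0,1]^d$. Suppose $P$ is known, and each transition is either censored or reveals the noisy reward of the arm played. Let $o(s,a)$ be the probability of a revealing transition.

A *circulation* is a vector $\mu\in\mathbb R_+^{\mathcal E}$ with $\sum_a\mu(s,a)=\sum_e\mu(e)P(s\mid e)$ for all $s$. For a set $A$ of arms, let
$$d(A)=\min\Big\{\|\mu\|_1:\ \mu\text{ is a circulation using only arms in }A,\ \ \sum_s\mu(s,a)o(s,a)\ge1\ \ \forall a\in A\Big\},$$
with $\min\emptyset=\infty$. Define $d_{\rm eff}=\max_{|A|\ge2}d(A)$. For the memoryless censorship of [9], this equals $\sum_a1/p_a$.

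**Proposition 4.6.** With an absolute constant $C_0$,
$$\liminf_{T\to\infty}\frac{R^\star(T)}{\sqrt T}\ge\frac{\sqrt{d_{\rm eff}}}8,\qquad\limsup_{T\to\infty}\frac{R^\star(T)}{\sqrt{T\log T}}\le C_0\sqrt{d_{\rm eff}}.$$

If $d_{\rm eff}=\infty$, the exponent is $\frac23$ or $1$ (App. C.6).

## 5 Hidden Censorship States

Suppose the agent no longer sees the state. It learns only whether the round was censored and, if not, the noisy reward of its arm. The mechanism is known, the means range over $[0,1]^d$, and regret is measured against the best arm.

**Theorem 5.1.**

1. For every real $\alpha\in(\frac12,1)$, some mechanism with five hidden states and two arms has $cT^\alpha\le R^\star(T)\le CT^\alpha\log T$ for all large $T$.
2. For finite hidden mechanisms with rational transition probabilities, it is undecidable whether $R^\star(T)=o(T)$.

## 6 Concluding Remarks

Memoryless censorship changes the dimension of a bandit problem. Markov censorship can also change its exponent, and in linear problems a single computable depth describes that change.

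Our bounds concern the dependence on $T$. Outside Prop. 4.6, the constants can grow very fast with the number of states, and we do not claim that Algorithm 1 is efficient. The exact logarithmic factors remain open. Knowledge of the successor sets cannot be dropped in general: if an unknown one of two initial actions silences all feedback, regret is linear.

## A Preliminaries

### A.1 Standard Facts

**(F1) Average reward** [17, Chs. 8–9]. In a finite MDP, some deterministic stationary policy attains the optimal average reward $g(s)$ from every state, and $g(s(e))\ge Pg(e)$ for every pair. If the MDP is communicating, then $g$ is a constant $\gamma$, and some $h$ satisfies $\gamma+h(s(e))\ge r(e)+Ph(e)$ for every pair.

Consider a state that minimizes $g$ within a maximal end component. By the first inequality, its successors under internal pairs have the same value. Strong connectivity then shows that $g$ is constant on blocks.

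**(F2) Waiting times.** While $D$ is run, any given transition of $D$ occurs within the next $|\mathcal S|$ rounds with probability at least $(p/E)^{|\mathcal S|}$. Its expected waiting time is therefore at most $C$, and every pair of $D$ has stationary frequency at least $c$.

**(F3) Change of measure** [14, Chs. 14–15]. The Kullback–Leibler divergence between the histories under $\theta$ and $\theta'$, up to a bounded stopping time, is the expected sum of the one-round divergences. Bounding the transition part by $\chi^2$, one play of $e$ contributes at most $(E/p+q/2)\,\delta_{\{\theta,\theta'\}}(e)^2$. If the total is at most $J$, data processing gives, for every event $\mathcal H$ determined by that history,
$$\mathbb P_{\theta'}(\mathcal H)\ge\exp\Big(-\frac{J+\log2}{\mathbb P_\theta(\mathcal H)}\Big).\tag{2}$$

### A.2 Statement and Proof of Lemma A.1

**Lemma A.1.** Under any policy and any $\theta$, the expected number of exits played is at most $(2/p)^b$.

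*Proof.* We claim that every nonempty family $\mathcal U$ of blocks contains a block each of whose exits has a successor outside $\bigcup\mathcal U$.

Suppose not. For each block in $\mathcal U$, choose an exit with all successors in $\bigcup\mathcal U$. Let $F$ consist of these exits and all internal pairs of these blocks. The graph of $F$ has a strongly connected component with no outgoing arc, and this component is a union of blocks. The pairs of $F$ at its states form an end component containing an exit, a contradiction.

Applying the claim repeatedly, we order the blocks $B_1,\dots,B_b$ so that each exit of $B_i$ has a successor in some $B_j$ with $j<i$. Let $\Psi=(p/2)^i$ on $B_i$. Internal pairs preserve $\Psi$. An exit $e$ of $B_i$ has
$$P_\theta\Psi(e)\ge p(p/2)^{i-1}=2(p/2)^i,$$
so it increases $\Psi$ in expectation by at least $(p/2)^b$. The result follows because $0\le\Psi\le1$. ∎

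## B Proof of Sec. 3 - General Model Classes

### B.1 Proof of Lemma 3.3

Fix $\theta$ and omit it from the notation. Apply (F1) to the MDP restricted to a maximal end component, with block $B$. We obtain $\gamma\le g(B)$ and a function $h$ on $B$, which we normalize by $\min_Bh=0$.

For internal $e$ and $s'\in\operatorname{succ}(e)$, we have $p\,h(s')\le Ph(e)\le1+h(s(e))$. Following paths from a minimizer gives $h\le C$. Put $h=0$ on the other blocks, and define for every pair
$$\beta(e)=g(s(e))+h(s(e))-r(e)-Ph(e).$$
Then $|\beta|\le C$, and $\beta\ge0$ on internal pairs. The average of $\beta$ under the stationary law of running $D$ is $\Delta(D)$. With (F2), this proves the comparison between $\beta$ and $\Delta$.

Extend the formula for $\Gamma$ to internal pairs, where it vanishes. Telescoping gives
$$\mathbb E\sum_{t\le T}\big(g(s_t)-r(e_t)\big)=\mathbb E\sum_{t\le T}\beta(e_t)+\mathbb E[h(s_{T+1})-h(s_1)],\qquad g(s_1)-\mathbb Eg(s_t)=\mathbb E\sum_{u<t}\Gamma(e_u).$$
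By Lemma A.1, exits contribute at most $C$ in absolute value to $\mathbb E\sum_t\beta(e_t)$. Hence, for every policy and horizon,
$$\Big|Tg(s_1)-\mathbb E\sum_{t\le T}r(e_t)-\mathbb E\sum_{t\le T}\ell_t\Big|\le C.\tag{3}$$
Since $\ell_t\ge0$, we get $V(T)\le Tg(s_1)+C$.

For the converse, take any deterministic stationary policy with average reward $g(s_1)$ from $s_1$. By (3), it has $\mathbb E\sum_t\ell_t=o(T)$. So every exit that it plays with positive probability has $\Gamma=0$. Its reachable recurrent classes are end components, and $\beta$ must vanish on them.

Its expected time in transient states is at most $|\mathcal S|p^{-|\mathcal S|}$. Thus $\mathbb E\sum_t\ell_t\le C$, and the policy earns at least $Tg(s_1)-C$. This proves $|V(T)-Tg(s_1)|\le C$, and (3) gives the decomposition. ∎

### B.2 Proof of Lemma 3.4

The initial position is safe because $R>\rho(T/L)$. Shrinking $K$ preserves safety. Step 1 keeps the block, and step 2 leads only to safe positions. It remains to show that step 2 is feasible.

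Let $(B,K)$ be safe, and suppose step 1 does not apply. Then (T1) holds at $(B,K)$ with horizon $T/L$. If no exit qualifies, every exit can either be priced or has a successor block $B'$ with $(B',K)$ unsafe. Attach the corresponding traps below a root labelled $(B,K)$.

If $B$ occurs in none of the attached traps, the result is a trap. If it occurs in one, the subtree at that occurrence is a trap with root block $B$ and root set contained in $K$. Both cases contradict safety. ∎

### B.3 Proof of the Upper Bound in Thm. 3.2

Let $N(e)$ and $N(e,s')$ count plays and transitions, and let $\hat P$ and $\hat m$ be the empirical estimates. The set $K$ consists of those $\theta\in\Theta$ that have satisfied, at every time so far and for all positive counts,
$$|\hat P(s'|e)-P_\theta(s'|e)|^2\le\frac{\kappa\log T}{N(e)},\qquad\|\hat m(e,s')-m_\theta(e,s')\|_\infty^2\le\frac{\kappa\log T}{N(e,s')}.$$
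Take $\kappa\ge1$ to be a large constant. By sub-Gaussian tail bounds and a union bound, the true parameter stays in $K$ with probability at least $1-T^{-2}$. Whenever $K\neq\emptyset$,
$$\delta_K(D)^2\le\frac{8\kappa\log T}{N(D)+1}.\tag{4}$$

By Lemma 3.3, it suffices to bound $\mathbb E\sum_t\ell_t$. We always have $\sum_t\ell_t\le CT^2$. So, up to an additive constant, only episodes that start with $\theta\in K$ matter. Travel costs at most $C$ per episode in conditional expectation, by (F2).

*Episodes of type 1.* Each completed episode on $D$ at least doubles $N(D)+1$. There are therefore at most $C\log T$ such episodes. By (F2), each runs $D$ for at most $C(n+1)$ rounds in conditional expectation. By Lemma 3.3 and (4), each of these rounds costs at most
$$C\Delta_K(D)\le CR\Big(\frac{\log T}{n+1}+\frac LT\Big),$$
where $K$ is taken at the start of the episode. The first term contributes $CR\log T$ per episode. The second contributes $CRL$ over all $T$ rounds.

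*Episodes of type 2.* Their expected number is at most $C$ by Lemma A.1, since only the last can be interrupted. Each exit costs at most $T\Gamma_K(e)\le RL$.

The total is at most $CRL$. ∎

### B.4 Statement and Proof of Lemma B.1

Call a trajectory segment *regular* if every pair played $n\ge n_0$ times in it leads to each of its successors at least $pn/2$ times. Fix the constant $n_0\ge1$ so that $E^2\sum_{n\ge n_0}e^{-pn/8}\le\frac12$.

After a stopping time, the successive outcomes of each pair are i.i.d. By Chernoff's bound, with conditional probability at least $\frac12$, all segments starting at that time are regular.

**Lemma B.1.** Let $\Lambda=8E/p$. Suppose a pair $e^\star$ is played $n\ge n_0\Lambda^{E+1}$ times in a regular segment. Then $e^\star$ lies in an end component all of whose pairs are played at least $n\Lambda^{-E}$ times in that segment.

*Proof.* One of the $E+1$ intervals $[n\Lambda^{-j-1},n\Lambda^{-j})$, $0\le j\le E$, contains the count of no pair. Let $\tau$ be its upper end, so that $\tau\ge n\Lambda^{-E}\ge n_0\Lambda$. Let $F$ be the set of pairs played at least $\tau$ times. It contains $e^\star$. Pairs outside $F$ are played at most $E\tau/\Lambda=p\tau/8$ times in total.

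Fix $e\in F$ and $s'\in\operatorname{succ}(e)$. This transition occurs at least $p\tau/2$ times, and $p\tau/2-1>p\tau/8$. Between some two consecutive occurrences, therefore, only pairs of $F$ are played.

It follows that $s'\in S(F)$ and that every arc in the graph of $F$ lies on a cycle. The strongly connected component of $s(e^\star)$ thus has no outgoing arc. The pairs of $F$ at its states form the required end component. ∎

### B.5 Proof of the Lower Bound in Thm. 3.2

Fix a policy and an $(R,T)$-trap whose root block contains $s_1$. Since $R^\star\ge0$, we may assume that $R$ exceeds a large constant.

**Caps.** Let $\eta=1/(2bE)$. For each vertex $v$ and each internal pair $e$ of $B_v$, set
$$n_v(e)=\Big\lfloor\frac{\eta}{\delta_{H_v}(e)^2+1/T}\Big\rfloor .$$
By (T1) and $\Delta\le1$, the number inside the floor is at least $\eta R$. Hence, for every end component $D\ni e$,
$$n_0\Lambda^{E+1}\le n_v(e)\le\eta T,\qquad n_v(e)\,\delta_{H_v}(e)^2\le\eta,\qquad n_v(e)\,\Delta_{H_v}(D)\ge\eta R/2.\tag{5}$$

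**Phases.** We read the trajectory as a walk down the tree. The phase of the root begins in round 1. Phase $v$ ends when an exit is played, or when some internal pair $e$ has been played $n_v(e)$ times during the phase. Its *outcome* is defined as follows.

- If $e$ reaches its cap, and all pairs of some end component $D\ni e$ were played at least $\Lambda^{-E}n_v(e)$ times in the phase, the outcome is $D$. Ties are broken in a fixed order.
- If a priced exit is played, the outcome is that exit.
- If another exit is played and the next state lies in the block of its child $w$, the outcome is $w$, and phase $w$ begins.

In all other cases there is no outcome. The walk stops unless the outcome is a child. A phase lasts at most $E\eta T$ rounds and a branch has at most $b$ vertices, so the walk stops by round $T/2$.

Condition on the start of phase $v$, and let $x$ be the probability that it ends with an exit. An exit yields an outcome with conditional probability at least $p$. A regular phase that ends at a cap yields one by Lemma B.1. Under any parameter, the conditional probability of an outcome is therefore at least
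$$px+\max(\tfrac12-x,0)\ge p/2.\tag{6}$$

**Change of measure.** Let $\sigma_v$ be the first round in which the walk stops, leaves the branch from the root to $v$, or finishes phase $v$. This is a stopping time. The history up to $\sigma_v$ determines whether phase $v$ occurs, and its outcome.

Any $\theta,\theta'\in H_v$ also lie in $H_u$ for every ancestor $u$ of $v$. Each phase contains at most one exit, and its internal plays are capped as in (5). By (F3), the divergence between $\theta$ and $\theta'$ up to $\sigma_v$ is at most $C$.

**Descent.** Suppose phase $v$ occurs with probability at least $c_i$ under every parameter in $H_v$. This holds at the root with $c_0=1$.

Fix one $\theta\in H_v$. By (6), some particular outcome of phase $v$ has $\mathbb P_\theta$-probability at least $c_ip/(2(2^E+E))$. By (2), this outcome has probability at least $c_{i+1}$ under every parameter in $H_v$, where $c_{i+1}>0$ depends only on $c_i,E,p,q$.

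If the outcome is a child, we repeat the argument there. After at most $b$ steps, we reach a vertex $v$ and an outcome that is an end component or a priced exit. It has probability at least $c$ under every parameter in $H_v$.

**Cost.** If the outcome is $D$, choose $\theta\in H_v$ with $\Delta_\theta(D)\ge\Delta_{H_v}(D)/2$. Some pair of $D$ has $\beta_\theta\ge\Delta_\theta(D)$. On this outcome, (5) gives $\sum_t\ell_t\ge\Lambda^{-E}\eta R/4$.

If the outcome is a priced exit $e$, choose $\theta\in H_v$ with $\Gamma_\theta(e)\ge R/(2T)$. The exit is played by round $T/2$, so $\sum_t\ell_t\ge R/4$.

In both cases, Lemma 3.3 gives regret at least $cR-C$. Taking the supremum over traps completes the proof. ∎

## C Proof of Sec. 4 - Linear Models

### C.1 Proof of Lemma 4.4

Let $Z$ be the vertex set of $X$, and put
$$U_i=\{z\in Z:u_i(z)>0\},\qquad F_i=\{z\in Z:f_i(z)>0\}.$$
The points of $X$ are the $x=\sum_z\lambda_zz/\sum_z\lambda_z$ with $\lambda\in[0,1]^Z$ and $\max_z\lambda_z=1$. Write $\lambda(W)=\max_{z\in W}\lambda_z$, with $\lambda(\emptyset)=0$. Nonnegativity gives $u_i(x)\asymp\lambda(U_i)$ and $f_i(x)\asymp\lambda(F_i)$. Hence $\varphi\asymp\psi$, where
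$$\psi(T)=\max_\lambda\min_{i\in I}\frac{\lambda(U_i)}{\max\{\lambda(F_i)^2,1/T\}}.$$

If some $U_i$ is empty, then $\psi=0$. If $\bigcup_iF_i=Z$, then $\psi\le1$. Assume that neither holds, and define the decreasing sequences
$$I_0=I,\qquad W_j=\bigcup_{i\in I_j}F_i,\qquad I_{j+1}=\{i\in I_j:U_i\subset W_j\}.$$
Let $k=\sup\{j:I_j\ne\emptyset\}$. The sequence $(I_j)$ stabilizes within $|I|$ steps, so $k$ is computable. We show that $\psi(T)=T^{\alpha_k}$.

*Upper bound.* Let $\lambda$ have value $R\ge1$, and define $\epsilon_j$ by (1). We claim that $\lambda(U_i)\le\epsilon_j$ for all $i\in I_j$.

This is clear for $j=0$. If it holds for $j$, then $\lambda(F_i)^2\le\epsilon_j/R$ for $i\in I_j$. Thus $\lambda(W_j)\le\epsilon_{j+1}$, which gives the claim for $j+1$.

Whenever $I_j\neq\emptyset$, we obtain $R\le T\epsilon_j$, that is, $R\le T^{\alpha_j}$. Take $j=k$, or let $j\to\infty$.

*Lower bound.* Put $R=T^{\alpha_k}$ in (1), so that $T\epsilon_k=R$. Let $W_{-1}=Z$. Set $\lambda_z=\epsilon_j$ on $W_{j-1}\setminus W_j$ for $j\ge0$, and $\lambda_z=\epsilon_\infty$ on $\bigcap_jW_j$. Since $W_0\neq Z$, we have $\max_z\lambda_z=1$.

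If $i\in I_j\setminus I_{j+1}$, then $j\le k$, $U_i\not\subset W_j$ and $F_i\subset W_j$. Thus $\lambda(U_i)\ge\epsilon_j$ and $\lambda(F_i)\le\epsilon_{j+1}$. The ratio for $i$ is at least
$$\min(\epsilon_j/\epsilon_{j+1}^2,\ T\epsilon_j)\ge R.$$

If $i$ lies in every $I_j$, then $k=\infty$ and $R=\sqrt T$. In this case $\lambda(U_i)\ge1/R\ge\lambda(F_i)$, and the ratio is again at least $R$. ∎

### C.2 Proof of Thm. 4.1

**Reduction to polytopes.** By (F1), each $g_\theta(s)$ is a maximum of finitely many affine functions of $\theta$. Each $\bar r_\theta(D)$ is affine. So $\Theta$ is a finite union of polytopes, called *pieces*, on each of which all the costs $\Delta_\theta(D)$ and $\Gamma_\theta(e)$ are affine.

The *constraints* of a trap are the couples $(v,D)$ in (T1) and the priced couples $(v,e)$ in (T2). A *shape* specifies the tree, its blocks, its priced exits, the child of each other exit, and one piece $Q_i$ for each constraint $i$. We require the root block to contain $s_1$. There are finitely many shapes, because branches have at most $b$ vertices and vertices have at most $E$ children.

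Fix a shape and a point $x=(\theta_i)\in\prod_iQ_i$. Let $H_v(x)$ be the set of $\theta_i$ attached to constraints at $v$ or below it. It is nonempty because every leaf has a constraint. Define
$$\big(u_i(x),f_i(x)\big)=\begin{cases}\big(\Delta_{\theta_i}(D),\ \delta_{H_v(x)}(D)\big)&\text{if }i=(v,D),\\ \big(\Gamma_{\theta_i}(e),\ 0\big)&\text{if }i=(v,e).\end{cases}$$
We claim that
$$\rho(T)=\max_{\text{shapes}}\ \max_x\ \min_i\frac{u_i(x)}{f_i(x)^2+1/T}.\tag{7}$$
The sets $H_v(x)$ form a trap with the displayed value, which gives one inequality. Conversely, in any trap, choose for each constraint a parameter in $H_v$ that nearly attains the supremum of its cost. Nestedness gives $H_v(x)\subset H_v$, so no diameter increases. This proves (7).

Each $f_i$ is a maximum of finitely many affine functions. Cut $\prod_iQ_i$ into finitely many polytopes on which all the $f_i$ are affine, and apply Lemma 4.4 to each. Either $\rho$ is bounded, or $\rho(T)\asymp T^{\alpha_k}$ for the least $k$ obtained. For rational data, all these steps are finite exact computations.

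**Unbounded case.** Thm. 3.2 gives
$$cT^{\alpha_k}-C\le R^\star(T)\le CL^{1-\alpha_k}T^{\alpha_k}.$$
Since $\alpha_k\ge\frac12$, we have $L^{1-\alpha_k}\le\log T$.

**Bounded case.** Thm. 3.2 gives $R^\star(T)\le C\log^2T$. We first deduce that $G(\theta)=g_\theta(s_1)$ is affine.

Suppose not. Then this convex piecewise affine function has a kink on some segment. So there are $\theta_0$, a direction $w$ and $\gamma>0$ such that, for small $\epsilon>0$, the points $\theta_\pm=\theta_0\pm\epsilon w$ lie in $\Theta$ and
$$G(\theta_+)+G(\theta_-)-2G(\theta_0)=\gamma\epsilon.$$
Write $r_{\theta_\pm}=r_{\theta_0}\pm\epsilon\phi$ and $\Phi=\sum_t\phi(e_t)$, so that $|\Phi|\le CT$.

Since $P$ is fixed, the state-action process of a policy under $\theta_\pm$ can be reproduced under $\theta_0$ by simulating the signals. Hence $\mathbb E_{\theta_\pm}\sum_tr_{\theta_0}(e_t)\le TG(\theta_0)+C$. By Lemma 3.3, (F3) and Pinsker's inequality, the regrets at $\theta_+$ and $\theta_-$ sum to at least
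$$\gamma\epsilon T-\epsilon\big(\mathbb E_{\theta_+}\Phi-\mathbb E_{\theta_-}\Phi\big)-C\ \ge\ \epsilon T\big(\gamma-C\epsilon\sqrt T\big)-C.$$
Taking $\epsilon=c/\sqrt T$ contradicts $R^\star(T)\le C\log^2T$.

Thus $G$ is affine. Take a deterministic stationary policy that is optimal at a relative interior point of $\Theta$. Its average reward from $s_1$ is affine, is at most $G$, and equals $G$ at that point. It therefore equals $G$ everywhere. By the last step of App. B.1, its regret is bounded. ∎

### C.3 Proof of Prop. 4.2

Each state is a block, and $\Gamma=0$. A trap with $R>0$ is therefore a chain $H_0\supset\dots\supset H_{k+1}$. Write $a_i=i\bmod2$. For $i\le k$, let $\delta_i$ be the diameter of the coordinate $\theta(a_i)$ over $H_i$, and put $\delta_{-1}=1$.

By (T1) at the last state, $\theta(0)-\theta(1)$ takes both signs on $H_{k+1}$. Its absolute value on $H_i$ is thus at most $\delta_i+\delta_{i-1}$. So (T1) gives
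$$R\delta_i^2\le\delta_i+\delta_{i-1}\quad(i\le k),\qquad R/T\le\delta_k+\delta_{k-1}.$$
For $R\ge1$, the first inequality gives $\delta_i\le\max(2/R,\sqrt{2\delta_{i-1}/R})$. By induction, $\delta_i\le2\epsilon_{i+1}$. The second then gives $R\le4T\epsilon_k$, that is, $R\le(4T)^{\alpha_k}$.

Conversely, put $R=T^{\alpha_k}$ and
$$H_i=\Big\{\theta:\ |\theta(a_i)-\tfrac12|\le\tfrac12\epsilon_{i+1},\ \ |\theta(a_{i+1})-\tfrac12|\le\tfrac12\epsilon_i\Big\}\quad(i\le k),\qquad H_{k+1}=H_k.$$
These sets are nested. At state $i\le k$, the only end component has cost at least $\epsilon_i/2$ and diameter $\epsilon_{i+1}$. At the last state, each end component has cost at least $\epsilon_k/4$ and diameter $0$. This is an $(R/4,T)$-trap, so $\rho(T)\asymp T^{\alpha_k}$. ∎

### C.4 Proof of Cor. 4.3

Here $g_\theta=\max_ar_\theta(a)$, so $\Gamma=0$. By (F2), $\Delta_\theta(D)$ is comparable to the largest gap of an arm used in $D$, with constants depending only on $(E,p)$.

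In any trap, replace the kernel of every hypothesis by one fixed admissible kernel. This changes the costs by bounded factors and increases no diameter. Hence $\rho$ has the same order for any two nonempty families of admissible kernels, and Thm. 3.2 applies. In the bounded case, $\max_ar_\theta(a)$ is affine by App. C.2, so one arm is always optimal. ∎

### C.5 Proof of Prop. 4.5

With one block there are no exits (App. A.2), so a trap is a single set $H$. By (F1), $g_\theta=\max_D\bar r_\theta(D)$. We work in the affine hull of $\Theta$.

Call the maximal full-dimensional regions on which $g$ is affine *cells*. A *wall* $F$ is an intersection of two cells that has codimension one. Let $g_1,g_2$ be the two affine functions that meet there. Let $\mathcal D_F$ be the set of end components with $\Delta=0$ on $F$. For $D\in\mathcal D_F$, the function $\bar r(D)$ agrees with $g$ on $F$ and lies below it on both sides. It is therefore a convex combination of $g_1$ and $g_2$.

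*Case 1: for some wall $F$, a direction $w$ changes $g_1-g_2$ but changes no signal of any $D\in\mathcal D_F$.* Take $\theta_0$ in the relative interior of $F$, and let $H=\{\theta_0,\theta_0\pm\epsilon w\}$. This set lies in $\Theta$ for small $\epsilon$.

For $D\notin\mathcal D_F$, we have $\Delta_H(D)\ge\Delta_{\theta_0}(D)>0$ and $\delta_H(D)\le C\epsilon$. For $D\in\mathcal D_F$, we have $\Delta_H(D)\ge c\epsilon$ and $\delta_H(D)=0$. Taking $\epsilon=T^{-1/3}$ gives $\rho(T)\ge cT^{2/3}$ for large $T$.

*Case 2: there is no such wall.* Then, at each wall, the linear part of $g_1-g_2$ lies in the span of the linear parts of those signals. So the oscillation of $g_1-g_2$ on any $H$ is at most $C\max_{D\in\mathcal D_F}\delta_H(D)$.

Let $H$ be a trap with $R>0$. We may replace it by its closed convex hull, which has the same diameters. Any two cells meeting $H$ are joined by a chain of walls meeting $H$. To see this, take a convex open neighbourhood of $H$ that meets only cells and walls already meeting $H$. Then join interior points of the two cells by a generic segment in that neighbourhood.

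Some wall meets $H$, since otherwise $H$ lies in one cell and some $D$ has $\Delta_H(D)=0$. Among all $D\in\mathcal D_F$ with $F$ meeting $H$, choose $D^\star$ with the largest diameter $\delta^\star=\delta_H(D^\star)$.

At each such wall, $g_1-g_2$ vanishes somewhere on $H$, so $|g_1-g_2|\le C\delta^\star$ on $H$. Chaining gives $\Delta_H(D^\star)\le C\delta^\star$. By (T1),
$$R\le \frac{C\delta^\star}{(\delta^\star)^2+1/T}\le C\sqrt T.$$

In both cases, $\rho$ cannot have an exponent strictly between $\frac12$ and $\frac23$. ∎

### C.6 Proof of Prop. 4.6

*Lower bound.* Fix $A$ with $|A|\ge2$ and a finite number $0<z<d(A)$. Let $\theta$ equal $\frac12$ on $A$ and $0$ elsewhere. It suffices to consider policies with worst-case regret $O(\sqrt T)$ along a sequence of horizons.

Along a subsequence, their expected pair frequencies under $\theta$ converge to a circulation of mass one that uses only arms in $A$. Since $z<d(A)$, some $a\in A$ is eventually observed at most $T/z$ times in expectation.

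Put $\epsilon=\frac12\sqrt{z/T}$. If $a$ is played at most $T/2$ times in expectation, raise its mean by $\epsilon$. Otherwise lower it by $\epsilon$. The divergence is at most $\frac18$, so by Pinsker's inequality the expected number of plays of $a$ changes by at most $T/4$. The regret is then at least $\epsilon T/4=\sqrt{zT}/8$. Let $z\uparrow d(A)$.

*Upper bound.* Assume $d_{\rm eff}<\infty$ and use successive elimination. In phase $j\ge1$, with active set $A$, collect $n_j=\lceil32\cdot4^j\log T\rceil$ fresh observations of each active arm. Discard the arms that are empirically more than $2^{-j}$ below the best. Once one arm remains, play it forever. With probability $1-O(1/T)$, the best arm survives and all arms in phase $j$ have gap at most $4\cdot2^{-j}$.

To collect the observations, take an optimal circulation $\mu$ for $d(A)$. It is invariant for the policy that chooses pairs in proportion to $\mu$. Hence $\mu=\sum_iw_i\mu_i$, where the $\mu_i$ are the stationary laws of that policy's recurrent classes.

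Travel to each class in turn and follow the policy there for $\lceil2n_jw_i\rceil$ rounds. For large $T$, the ergodic theorem shows that this collects enough observations with probability at least $\frac12$. Repeat until it does. In expectation, the phase uses at most $4n_jd_{\rm eff}+O(1)$ rounds, of which $O(1)$ are travel.

There are $O(\log T)$ phases. For every integer $J\ge1$, the regret is therefore at most an absolute constant times $2^Jd_{\rm eff}\log T+2^{-J}T$, plus $O(\log T)$. Optimizing $J$ gives the bound.

*The case $d_{\rm eff}=\infty$.* Circulations can be added and scaled. So there are $A$ with $|A|\ge2$ and $a\in A$ such that no end component using only arms in $A$ observes $a$. Take $\theta$ as in the lower bound, and let $H$ consist of its two perturbations by $\pm\epsilon$ in coordinate $a$.

End components using only arms in $A$ have $\delta_H=0$ and $\Delta_H\ge c\epsilon$. The others have $\Delta_H\ge c$ and $\delta_H\le2\epsilon$. Taking $\epsilon=T^{-1/3}$ gives $\rho(T)\ge cT^{2/3}$, so the depth is $0$ or $1$. ∎

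## D Proof of Sec. 5 - Hidden Censorship States

### D.1 Proof of Thm. 5.1(1)

The states are *idle*, *good*, *bad*, *on* and *off*, and the initial state is idle. The states on and off are absorbing. Feedback is revealed exactly in state on. With $y=2^{-1/\alpha}$, the other transitions are:

| State | Arm 1 | Arm 2 |
|---|---|---|
| idle | idle | good or bad, each with probability $\frac12$ |
| good | good with probability $\frac12$, otherwise idle | on |
| bad | bad with probability $y$, otherwise idle | off |

*Upper bound.* Let $n=\lceil\alpha\log_2T\rceil$. Until feedback arrives, repeatedly play arm 2 once and then arm 1 $n$ times. Afterwards, use a standard bandit algorithm with regret $O(\sqrt T)$ [14].

Each repetition begun in idle leads, at the next play of arm 2, to on with probability $2^{-n}/2$ and to off with probability $y^n/2$. Otherwise the next repetition also begins in idle. The expected absorption time is $O(n2^n)=O(T^\alpha\log T)$. The probability of ending in off is at most $(2y)^n\le T^{\alpha-1}$. The regret is therefore $O(T^\alpha\log T)$.

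*Lower bound.* Condition on the policy's internal randomness. Until the first feedback, it plays a fixed sequence of arms. Its regret, averaged over $\theta\in\{(1,0),(0,1)\}$, is thus at least $\frac12\sum_{t\le T}\mathbb P(s_t\ne\text{on})$, computed under that sequence.

Let $N=\lceil T^\alpha\rceil$, which is at most $T/2$ for large $T$. Index by $i$ the couples of consecutive plays of arm 2 within the first $N$ rounds. Let $n_i$ be the number of plays of arm 1 between them. Let $w_i\le1$ be the probability that the first of the two is played in idle. Then
$$\mathbb P(s_{N+1}=\text{on})=\tfrac12\sum_iw_i2^{-n_i},\qquad\mathbb P(s_{N+1}=\text{off})=\tfrac12\sum_iw_i2^{-n_i/\alpha}.$$

If the first probability is at most $\frac12$, the regret is at least $N/4$. Otherwise, Hölder's inequality gives
$$1\le\sum_iw_i2^{-n_i}\le\Big(\sum_iw_i2^{-n_i/\alpha}\Big)^{\alpha}N^{1-\alpha}.$$
The second probability is then at least $\frac12N^{1-1/\alpha}$, so the regret is at least $\frac14(T-N)N^{1-1/\alpha}\ge cT^\alpha$. ∎

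### D.2 Proof of Thm. 5.1(2)

The *value* of a probabilistic finite automaton is the supremum of its acceptance probability over finite words. For rational transition probabilities, it is undecidable whether the value equals one [8].

Given such an automaton, use its states as hidden states and its letters as arms. Add absorbing states on and off, with feedback only in on. Add an arm *stop*, which leads to on from accepting states and to off from the other states of the automaton.

Suppose the value is one. For any $\epsilon>0$, the agent can play a word accepted with probability at least $1-\epsilon$, play stop, and then use a standard bandit algorithm. Its regret is at most $\epsilon T+o(T)$. Hence $R^\star(T)=o(T)$.

Suppose the value is $1-\gamma<1$. Then every policy receives no feedback with probability at least $\gamma$, and its actions on that event do not depend on $\theta$. Averaging $\theta$ over the $d\ge2$ standard basis vectors gives $R^\star(T)\ge\gamma T/2$. ∎
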